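# On the Anytime Attention Control Problem for Linear Systems: When a Finite Look-Ahead Is Almost as Good as Knowing the Whole Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

In anytime attention control, a scheduler decides when the input of a plant may be updated, and the controller should obtain the best performance that these instants allow. We determine when a controller that is told only the next $p$ interexecution times can compete, on every schedule and from every initial state, with one that knows the entire schedule. We treat linear plants with a zero-order hold that are stabilisable with a prescribed rate $\alpha\ge0$ and have no eigenvalue with real part $-\alpha$. The interexecution times are bounded below but not above. Performance is a weighted $L^q$-norm, which covers the gain in an exponential stability estimate and the linear-quadratic cost.

A Hautus-type test decides between two cases. If the plant passes it, a receding-horizon law is optimal to within a factor $1+\varepsilon$ with $p=O(\log(1/\varepsilon))$, however long the interexecution times are. If the plant fails it, no law with a finite look-ahead is optimal to within any constant factor. For plants that fail the test, arbitrarily small random jitter restores near-optimality with high probability. For plants that pass it with $\alpha=0$, near-optimality extends to stochastic and worst-case disturbances.

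## 1 Introduction

A control task that shares a processor or a network does not choose its own execution instants. It may be served often for a while and then be neglected for a long time. The best input then depends on the future of the schedule, since an unstable mode has to be dealt with before a long pause begins. A scheduler, however, can commit to only a few executions in advance.

The anytime attention control (AAC) problem [1, 2] asks for a law that maximises performance under the attention granted by the scheduler. In the linear version of Donkers, Tabuada and Heemels [1], the controller is told the current interexecution time and maximises the decay of a fixed control Lyapunov function over that interval. Their construction guarantees a convergence rate and a gain for a finite set of sufficiently short interexecution times. It does not say how this performance compares with the best that the schedule allows.

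Further stabilising designs that use the current interexecution time are given in [3, 4]. A longer look-ahead has been studied for worst-case performance of switched systems [5] and for switching delays [6]. Closest to our question is the theory of receding-horizon control. Under uniform controllability assumptions, its cost tends to the optimal cost as the horizon grows [7], and for linear time-varying systems the ratio tends to one exponentially fast [8]. The latter result needs uniformly bounded system matrices, so for a sampled unstable plant its constants depend on the longest interexecution time. These conditions are also only sufficient. To our knowledge, neither a bound independent of the longest interval nor a characterisation of the plants that admit one is available.

In this report we provide both, under the assumptions stated in the abstract. The deciding condition is that the plant has no nonzero imaginary eigenvalue, and that no nonzero sum of left eigenvectors whose eigenvalues have a *common real part* larger than $-\alpha$ annihilates the input matrix. Generic plants with two or more inputs satisfy it. A single-input plant satisfies it exactly when its eigenvalues with real part larger than $-\alpha$ are real. For such a plant and $\alpha>0$, we show that the number of these eigenvalues is the smallest look-ahead that gives a bounded loss.

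Several ingredients have precedents. The eigenvector condition is a continuous-time dual, with Jordan blocks allowed, of the nondegeneracy that Mo and Sinopoli [9] use for Kalman filtering with packet loss, and we keep their term. Park and Sahai [10] showed, also for filtering, that random sampling can remove degeneracy. The control law is the terminally constrained scheme of [7], and the averaging of overlapping horizons used for disturbances follows [11]. Our contributions are the estimates that are uniform over all schedules and the converse.

Section 2 formulates the problem and Section 3 states its solution. Section 4 develops the uniform estimates, Section 5 treats degenerate plants, and Section 6 adds disturbances. Examples and conclusions follow in Sections 7 and 8. Proofs are collected in Appendix A.

### 1.1 Nomenclature

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on the data $A,B,\alpha,\ell,\tau$ introduced below, and they may change from line to line. They never depend on the schedule.

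We use the following bound [12, Part III, Problem 206.2].

**(PS)** Let $f\not\equiv0$ solve a scalar homogeneous linear differential equation of order $d$ with constant coefficients, whose characteristic roots are real and lie in an interval of length $\Delta$. Then $f$ has at most $d-1+\varrho\Delta/\pi$ zeros in the strip $|\operatorname{Im}t|\le\varrho$. In particular, it has at most $d-1$ real zeros.

## 2 Problem Formulation

Consider the plant and zero-order hold
$$\dot x=Ax+Bu,\qquad u(t)=u_k\ \text{ for } t\in[t_k,t_{k+1}),\tag{1}$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. Fix $\tau>0$. A *schedule* is a sequence $\mathcal T=(t_k)_{k\ge0}$ with $t_0=0$ and $h_k:=t_{k+1}-t_k\ge\tau$. No upper bound is imposed on $h_k$.

Fix a rate $\alpha\ge0$, an exponent $q\in[1,\infty]$, and a seminorm $\ell$ on $\mathbb R^{n+m}$ with $\ell(x,u)\ge c|x|$. The cost of a trajectory is
$$J=\big\|\,e^{\alpha t}\ell(x(t),u(t))\,\big\|_{L^q(0,\infty)}.\tag{2}$$
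For $q=\infty$ and $\ell=\|x\|$, the number $J/\|x_0\|$ is the smallest gain $\bar c$ with $\|x(t)\|\le\bar ce^{-\alpha t}\|x_0\|$, which is the notion of performance in [1]. For $q=2$, $\alpha=0$ and $\ell^2$ quadratic, $J^2$ is the linear-quadratic cost.

Let $J^\star(x_0,\mathcal T)$ be the infimum of $J$ over all input sequences. This is the best cost available to a controller that knows all of $\mathcal T$.

We call an eigenvalue of $A$ *slow* if its real part exceeds $-\alpha$, and *fast* if its real part is below $-\alpha$. The slow and fast subspaces are the corresponding sums of generalised eigenspaces. The following is assumed throughout.

**Assumption 2.1.** The matrix $B$ has rank $m$, every eigenvalue of $A$ is slow or fast, and $wB\ne0$ for every left eigenvector $w$ of a slow eigenvalue.

The second condition excludes at most $n$ values of $\alpha$. The third is stabilisability with rate $\alpha$.

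**Definition 2.2.** A *law with look-ahead $p$* chooses $u_k$ as an arbitrary function of $x(t_0),\dots,x(t_k)$ and $t_0,\dots,t_{k+p}$. It is *$K$-competitive* if $J\le KJ^\star(x_0,\mathcal T)$ for every initial state $x_0$ and every schedule $\mathcal T$.

The information pattern of [1] is $p=1$. We take the AAC problem to be that of finding a law with finite look-ahead for which $K$ is finite, and preferably close to one.

## 3 Solving the AAC Problem using a Finite Look-Ahead

### 3.1 The Control Law

For $p\ge1$, define
$$V_p(x;h_0,\dots,h_{p-1})=\min\{J:\ x(0)=x,\ u(t)=0\text{ for }t\ge t_p\}.\tag{3}$$
The cost in (3) is finite exactly when $x(t_p)$ lies in the fast subspace, so (3) is a convex program in $pm$ unknowns. For a quadratic cost it is a constrained least-squares problem. For $q=\infty$ and $\ell=\|x\|_\infty$ it is a semi-infinite linear program. We use the memoryless law
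$$u_k=\text{the first input of a minimiser of }V_p(x(t_k);h_k,\dots,h_{k+p-1}),\tag{4}$$
with $u_k=0$ if this value is infinite.

### 3.2 A Necessary and Sufficient Condition

**Definition 3.1.** The plant is *nondegenerate* if both of the following hold.

1. $A$ has no eigenvalue $i\omega$ with $\omega\in\mathbb R\setminus\{0\}$.
2. For each $\sigma>-\alpha$, the map $w\mapsto wB$ is injective on the span of all left eigenvectors of $A$ whose eigenvalues have real part $\sigma$.

The usual Hautus test examines one eigenvalue at a time, whereas this test examines one vertical line at a time. It does not involve $\tau$, $\ell$ or $q$.

**Theorem 3.2.** *Under Assumption 2.1, the following are equivalent.*

*(i) The plant is nondegenerate.*

*(ii) For some finite $p$ and $K$, there is a $K$-competitive law with look-ahead $p$.*

*(iii) There are $r$, $C$ and $\lambda\in(0,1)$ such that the law (4) is $(1+C\lambda^p)$-competitive for every $p\ge r$.*

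*In that case $J^\star$ is finite for every state and schedule, and $r,C,\lambda$ depend only on $A,B,\alpha,\ell,\tau$.*

*Proof:* See Appendix A. □

In the terms of [1], suppose that on some schedule any controller at all achieves the rate $\alpha$ with gain $\bar c$. If the plant is nondegenerate, then (4) achieves the rate $\alpha$ with gain $(1+C\lambda^p)\bar c$ on that schedule. The optimal gain can grow exponentially with the interexecution times, but the required look-ahead does not grow.

When the slow eigenvalues are real, a sufficient look-ahead can be read off from the plant.

**Theorem 3.3.** *Let Assumption 2.1 hold and let all slow eigenvalues be real. Let $\nu\ge1$ be the degree of the minimal polynomial of $A$ on its slow subspace.*

*(a) The law (4) with $p=\nu$ is $K$-competitive for some finite $K$.*

*(b) If $m=1$, and $\alpha>0$ or $q<\infty$, then no law with look-ahead $\nu-1$ is $K$-competitive for any finite $K$.*

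*Proof:* See Appendix A. □

Without slow eigenvalues, the zero input has cost at most $C|x_0|\le CJ^\star$. Hence, for $m=1$ and $\alpha>0$, the information pattern of [1] allows a bounded loss exactly when there is at most one slow eigenvalue, counted with multiplicity.

## 4 Obtaining Estimates that are Uniform in the Schedule

### 4.1 An Impulsive Model

Put $z(t)=e^{\alpha t}(x(t),u(t))$ and
$$F=\begin{bmatrix}A&B\\0&0\end{bmatrix}+\alpha I,\qquad G=\begin{bmatrix}0\\I\end{bmatrix},\qquad\Gamma(t)=e^{-Ft}G.$$
Choosing the inputs is equivalent to choosing the *jumps* $a_i=e^{\alpha t_i}(u_i-u_{i-1})$, where $u_{-1}=0$. We have
$$z(t)=e^{Ft}\Big((x_0,0)+\sum_{t_i\le t}\Gamma(t_i)a_i\Big),\qquad J=\|\ell(z)\|_{L^q}.\tag{5}$$
Since $B$ is injective, $z\mapsto\int_0^\tau\ell(e^{Fs}z)\,ds$ is a norm. Hence, for every interval $I$ of length $\tau$ inside a hold interval,
$$\sup_I|z|\le C\int_I\ell(z).\qquad\text{In particular, }\ \sup_t|z(t)|\le CJ\ \text{ and }\ |a_i|\le CJ.\tag{6}$$
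This also shows that the minimum in (3) is attained whenever it is finite.

Let $\Pi_s,\Pi_c,\Pi_u$ be the spectral projections of $F$ for eigenvalues with negative, zero and positive real part. Put $\Pi_+=\Pi_c+\Pi_u$, with range $E_+$. By Assumption 2.1:

- The range of $\Pi_s$ consists of the vectors $(x,0)$ with $x$ in the fast subspace.
- $\Pi_c=0$ if $\alpha>0$. In all cases $F\Pi_c=0$ and $\Pi_c(x,0)=0$.
- The pair $(F,\Pi_+G)$ is controllable on $E_+$, by the Hautus test.

For an eigenvalue $\mu\ne0$, the left eigenvectors of $F-\alpha I$ are $(w,wB/\mu)$ with $wA=\mu w$. For $\mu=0$ they are the rows $(0,v)$, whose products with $G$ already give all rows of length $m$. It follows that nondegeneracy is equivalent to the following condition.

**(N)** No nonzero sum of left eigenvectors of $F$ whose eigenvalues have a common real part $\sigma\ge0$ annihilates $G$.

Moreover, (N) can fail only with $\sigma>0$.

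We write $F=R+S$, where $R$ acts as $i\operatorname{Im}\mu$ on the generalised eigenspace of each eigenvalue $\mu$. The matrices $R$ and $S$ are real and commute, the group $e^{Rt}$ is bounded, and $S$ has real eigenvalues. The left eigenvectors of $S$ are exactly the nonzero sums of left eigenvectors of $F$ with a common real part.

### 4.2 Regular Schedules

Fix $\gamma>0$ smaller than every nonzero $|\operatorname{Re}\mu|$, where $\mu$ ranges over the eigenvalues of $F$. Let $\Xi$ be the space of real rows $\xi$ with $\xi\Pi_s=0$, and put
$$\|\xi\|_t=\sup_{s\ge t}e^{\gamma s}|\xi\Pi_ue^{-Fs}|.$$
This seminorm is nonincreasing in $t$ and is at most $Ce^{\gamma t}|\xi\Pi_ue^{-Ft}|$.

**Definition 4.1.** A schedule is *$(r,\kappa)$-regular* if
$$\max_{0\le i\le r}e^{\gamma t_i}|\xi\Gamma(t_i)|\ge\kappa\|\xi\|_{t_r}\qquad\text{for all }\xi\in\Xi.$$

For a nondegenerate plant, a row $\xi e^{-Ft}$ can be nearly orthogonal to the input directions at only a bounded number of executions, wherever they are placed. This gives the first lemma.

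**Lemma 4.2.** *If the plant is nondegenerate, there are $r$ and $\kappa>0$ such that every schedule is $(r,\kappa)$-regular. Under the hypotheses of Theorem 3.3, one can take $r=\nu$.*

Regularity allows any trajectory to be cut off at a later execution instant, with an error concentrated near that instant.

**Lemma 4.3.** *Let the schedule be $(r,\kappa)$-regular, let $z$ be a trajectory, and let $k\ge r$. There is a trajectory $z^k$ with the same $x_0$, and with zero input from $t_k$ on, such that*
$$|z^k(t)-\mathbf 1_{t<t_k}z(t)|\le C\kappa^{-1}e^{-\gamma|t-t_k|}\,e^{\alpha t_k}|x(t_k)|\qquad\text{for all }t\ge0.$$

A single cut may multiply the cost by a constant. A convex combination of cuts with geometrically increasing weights does much better, because the earlier cuts leave room for the errors of the later ones.

**Lemma 4.4.** *For each $\kappa>0$ there are $C$ and $\lambda\in(0,1)$, independent of $r$, with the following property. On every $(r,\kappa)$-regular schedule, for all $p\ge\max\{r,1\}$ and all $x_0$, the law (4) has finite cost and*
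$$J\le(1+C\lambda^{p-r})J^\star(x_0,\mathcal T).$$

The three lemmas are proved in Appendix A.

## 5 Degenerate Plants

If (N) fails, taking real or imaginary parts gives a real row $\xi^0\ne0$ and a number $\sigma>0$ with $\xi^0S=\sigma\xi^0$ and $\xi^0G=0$. The scheduler can then grant any number of executions that have almost no effect on one unstable direction.

**Lemma 5.1.** *For every $L\ge0$ and $\varepsilon>0$ there are $0=s_0<\dots<s_L$, with gaps at least $\tau$, such that*
$$e^{\sigma(s_L-s_i)}|\xi^0e^{-Rs_i}G|<\varepsilon\qquad\text{for }i=0,\dots,L.$$

*Proof:* See Appendix A. □

The converse in Theorem 3.2 fills the look-ahead of the controller with such executions. The controller must decide whether to pay for an expensive correction before it learns whether useful executions follow. These schedules require precise timing, as the next result shows.

**Theorem 5.2.** *Let Assumption 2.1 hold, with the plant degenerate or not, and let $\eta>0$. There are $C$ and $\lambda\in(0,1)$, depending also on $\eta$, with the following property. Let $0=T_0<T_1<\cdots$ have gaps at least $\tau+\eta$. Let $t_0=0$, and let $t_k$, $k\ge1$, be independent and uniform on $[T_k,T_k+\eta]$. Then, for each $p\ge1$, with probability at least $1-C\lambda^p$, the law (4) satisfies $J\le(1+C\lambda^p)J^\star(x_0,\mathcal T)$ for all $x_0$.*

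*Proof:* See Appendix A. □

As before, the controller is told the actual values of the next $p$ instants.

## 6 Including Disturbances

A persistent disturbance makes every part of the schedule matter. Consider $\dot x=Ax+Bu+w$. For a given schedule, the *induced gain* of a law is the smallest $g$ such that $J\le g\|w\|_{L^q}$ for all $w\in L^q$ when $x_0=0$. Let $g^\star(\mathcal T)$ be its infimum over all laws, linear or not, that know $\mathcal T$ and the present and past state samples.

**Theorem 6.1.** *Let $\alpha=0$, let Assumption 2.1 hold, and let the plant be nondegenerate. For all sufficiently large $p$, independently of the schedule, the following hold.*

*(a) Let $q=2$ and let $\ell^2$ be quadratic. Let $w\,dt=D(t)\,dW$, where $W$ is a Wiener process and $D$ is deterministic, bounded and of arbitrary compact support. On every schedule, $\mathbb EJ^2$ under (4) is at most $(1+C\lambda^p)^2$ times its infimum over all causal laws that know $\mathcal T$. Here $C$ and $\lambda$ are as in Theorem 3.2.*

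*(b) For $1<q\le\infty$, there is a law with look-ahead $p$ whose induced gain is at most $(1+Cp^{1/q-1})g^\star(\mathcal T)$ on every schedule.*

*Proof:* See Appendix A. □

## 7 Illustrative Examples

**The batch reactor.** The controllable two-input model used in [1] has real eigenvalues, approximately $1.99$, $0.06$, $-5.06$ and $-8.67$. It is nondegenerate, with $\nu=2$ for $0\le\alpha\le5$. Two announced interexecution times therefore give a gain within a constant factor of the best possible on every schedule, whatever the length of its pauses.

**An unstable oscillator.** Let $A_\omega=\left[\begin{smallmatrix}1&\omega\\-\omega&1\end{smallmatrix}\right]$ with $\omega\ne0$. With one input this plant is degenerate, and with $B=I$ it is nondegenerate. More generally, a generic $A$ has no imaginary eigenvalue, and has at most one simple real eigenvalue or one simple conjugate pair on each vertical line. Generic plants with $m\ge2$ are therefore nondegenerate.

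**Degeneracy without pathological periods.** Take
$$A=\operatorname{diag}(A_1,A_{\sqrt2}),\qquad B=\begin{bmatrix}I\\ \operatorname{diag}(1,2)\end{bmatrix}.$$
The four rows $wB$ are proportional to $(1,\pm i)$ and $(1,\pm2i)$, so any two are independent. For every $h>0$, no three of the numbers $e^{\mu h}$ coincide, and none equals one. Periodic sampling thus preserves controllability for every period. Yet four eigenvalues share a real part and $m=2$, so the plant is degenerate. The obstruction in Theorem 3.2 is therefore not detected by the classical analysis of pathological sampling [13].

## 8 Conclusion

Under Assumption 2.1, and for interexecution times that are bounded below, a rank test decides whether a finite look-ahead can replace knowledge of the whole schedule. Either the loss decays exponentially in the look-ahead, uniformly over all schedules, or it is unbounded for every finite look-ahead. We have not treated eigenvalues with real part exactly $-\alpha$, such as integrators when $\alpha=0$. The smallest look-ahead that gives a bounded loss has been determined only for single-input plants.

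## Appendix A: Proofs of Theorems and Lemmas

**Proof of Lemma 4.2.** Let $0\ne\xi\in\Xi$, and put $\zeta(t)=\xi e^{-St}$ and $\theta=\zeta/|\zeta|$. Then
$$\dot\theta=-X(\theta),\qquad X(\theta):=\theta S-\langle\theta S,\theta\rangle\theta,$$
so $|\ddot\theta|\le C$.

The functions $|\zeta|^3\dot\theta_j=\dot\zeta_j|\zeta|^2-\zeta_j\langle\zeta,\dot\zeta\rangle$ belong to a fixed finite-dimensional space of exponential polynomials with real exponents. By (PS), each vanishes identically or has at most $C$ real zeros. Each coordinate $\theta_j\in[-1,1]$ therefore has at most $C$ intervals of monotonicity, and
$$\int_{\mathbb R}|\dot\theta|\,dt\le C\quad\text{uniformly in }\xi.\tag{7}$$

On the unit sphere of $\Xi$, the field $X$ vanishes exactly at the left eigenvectors of $S$. If $\theta$ is such an eigenvector, so is $\theta U$ for every $U$ in the compact closure of the group $e^{Rt}$. Then $\theta UG\ne0$ by (N). By compactness there are $\delta,c>0$ such that, for unit $\theta\in\Xi$,
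$$|X(\theta)|<\delta\quad\Longrightarrow\quad|\theta e^{-Rt}G|\ge c\ \text{ for all }t.$$

If $|\dot\theta(t_i)|\ge\delta$, the bound on $\ddot\theta$ shows that $[t_i,t_i+\tau)$ contributes at least a fixed positive amount to (7). These intervals are disjoint. Hence there are at most $r$ such indices, with $r$ independent of $\xi$ and of the schedule. Some $i\le r$ therefore has $|X(\theta(t_i))|<\delta$, and for this $i$,
$$e^{\gamma t_i}|\xi\Gamma(t_i)|=e^{\gamma t_i}|\zeta(t_i)e^{-Rt_i}G|\ge ce^{\gamma t_i}|\xi e^{-Ft_i}|\ge c\|\xi\|_{t_i}\ge c\|\xi\|_{t_r}.$$
This proves the first claim.

Now let the slow eigenvalues be real. The matrix $F-\alpha I$ maps $E_+$ into the set of $(x,0)$ with $x$ slow. So the minimal polynomial of $F$ on $E_+$ has degree at most $\nu+1$. Every component $f$ of $\xi\Gamma$ then solves one fixed differential equation of order at most $\nu+1$ with real characteristic roots. Write $\mathrm jf=(f,f',\dots,f^{(\nu)})$.

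Choose $\varrho<\tau/2$ so small that (PS) allows at most $\nu$ zeros in $|\operatorname{Im}t|\le\varrho$. There is $c>0$ such that any solution with $|f(t)|<c|\mathrm jf(t)|$ has a complex zero within distance $\varrho$ of $t$. Otherwise, translating and normalising would give solutions without zeros in a disc that converge to a nonzero solution vanishing at its centre, contrary to Hurwitz's theorem. The discs around $t_0,\dots,t_\nu$ are disjoint, so $|f(t_i)|\ge c|\mathrm jf(t_i)|$ for some $i\le\nu$.

The corresponding component $f_u$ of $\xi\Pi_u\Gamma$ is a spectral projection of $f$ whose exponents are below $-\gamma$. Hence, for $s\ge t_\nu$,
$$e^{\gamma s}|\mathrm jf_u(s)|\le Ce^{\gamma t_i}|\mathrm jf(t_i)|\le Ce^{\gamma t_i}|f(t_i)|.$$
By controllability, the sum of $|\mathrm jf_u(s)|$ over the $m$ components is at least $c|\xi\Pi_ue^{-Fs}|$. This proves regularity with $r=\nu$. □

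**Proof of Lemma 4.3.** Put $y=e^{\alpha t_k}(x(t_k),0)$, so that $\Pi_cy=0$. For $\xi\in\Xi$, regularity gives
$$|\xi e^{-Ft_k}y|\le e^{-\gamma t_k}\|\xi\|_{t_r}|y|\le\kappa^{-1}e^{-\gamma t_k}|y|\max_{i\le r}e^{\gamma t_i}|\xi\Gamma(t_i)|.$$
By the Hahn–Banach theorem there are $b_0,\dots,b_r\in\mathbb R^m$ with
$$\Pi_+\Big(e^{-Ft_k}y+\sum_{i\le r}\Gamma(t_i)b_i\Big)=0,\qquad\sum_{i\le r}e^{\gamma(t_k-t_i)}|b_i|\le\kappa^{-1}|y|.\tag{8}$$
To define $z^k$, take the jumps of $z$ before $t_k$ and the jump at $t_k$ that resets its input to zero, make no later jumps, and add $b_i$ to the jump at $t_i$. Then
$$d(t):=z^k(t)-\mathbf 1_{t<t_k}z(t)=\sum_{i\le r,\ t_i\le t}e^{F(t-t_i)}Gb_i+\mathbf 1_{t\ge t_k}e^{F(t-t_k)}y.$$

For $t<t_k$, the bound in (8) gives
$$|(\Pi_s+\Pi_c)d(t)|\le C\sum_{t_i\le t}|b_i|\le C\kappa^{-1}e^{-\gamma(t_k-t)}|y|.$$
The identity in (8) gives
$$\Pi_ud(t)=-e^{-F(t_k-t)}\Pi_uy-\sum_{i\le r,\ t_i>t}e^{-F(t_i-t)}\Pi_uGb_i,$$
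which obeys the same bound because $|e^{-Fs}\Pi_u|\le Ce^{-\gamma s}$ for $s\ge0$.

For $t\ge t_k$ we have $\Pi_+d(t)=0$. So the input is zero, and $|d(t)|\le Ce^{-\gamma(t-t_k)}|d(t_k)|\le C\kappa^{-1}e^{-\gamma(t-t_k)}|y|$. □

**Proof of Lemma 4.4.** By Lemma 4.3, $V_p(x_0)$ is finite. The remainder of a plan computed at $t_k$, extended by a zero input, is feasible at $t_{k+1}$. Replacing it by a minimiser cannot increase the total cost. By induction, the closed-loop cost is at most $V_p(x_0)$, which we now estimate.

Let $z$ be any trajectory from $x_0$ with finite cost, and put $f=\ell(z)$ and $I_k=[t_k,t_k+\tau)$. Lemma 4.3 and (6) give a constant $C_1$, depending also on $\kappa$, such that
$$\ell(z^k(t))\le\mathbf 1_{t<t_k}f(t)+C_1e^{-\gamma|t-t_k|}\int_{I_k}f\qquad(r\le k\le p).$$
For a small $\beta>0$ with $1+\beta\le e^{\gamma\tau/2}$, set
$$\varepsilon=\frac1{(1+\beta)^{p-r+1}-1},\qquad\vartheta_k=\varepsilon\beta(1+\beta)^{k-r},\qquad\Theta(t)=\sum_{r\le k\le p,\ t_k\le t}\vartheta_k.$$
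The weights $\vartheta_r,\dots,\vartheta_p$ sum to one. Hence $\hat z=\sum_k\vartheta_kz^k$ is feasible in (3), and $\ell(\hat z)\le\mathcal Kf$ for the positive linear operator
$$(\mathcal Kf)(t)=(1-\Theta(t))f(t)+C_1\sum_{k=r}^p\vartheta_ke^{-\gamma|t-t_k|}\int_{I_k}f.$$

If exactly $j$ of the instants $t_r,\dots,t_p$ are at most $t$, then $\varepsilon+\Theta(t)=\varepsilon(1+\beta)^j$. Thus $\vartheta_k=\beta(\varepsilon+\Theta(t))(1+\beta)^{k-r-j}$. Summing geometric series on both sides of $t$ yields
$$\sum_k\vartheta_ke^{-\gamma|t-t_k|}\le\frac{2\beta(\varepsilon+\Theta(t))}{1-e^{-\gamma\tau/2}}.$$
Therefore $\mathcal K$ has norm at most $1+\varepsilon$ on $L^\infty$ if $2C_1\tau\beta\le1-e^{-\gamma\tau/2}$.

For $s\in I_k$ we have $\vartheta_k\le\beta(\varepsilon+\Theta(s))$. The $I_k$ are disjoint and $\int e^{-\gamma|t-t_k|}dt\le2/\gamma$. So $\mathcal K$ has norm at most $1+\varepsilon$ on $L^1$ if $2C_1\beta\le\gamma$.

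Fix $\beta$ satisfying these conditions. By interpolation, $\mathcal K$ has norm at most $1+\varepsilon$ on every $L^q$. Taking the infimum over $z$ gives $V_p\le(1+\varepsilon)J^\star$. Finally, $\varepsilon\le\beta^{-1}(1+\beta)^{-(p-r)}$. □

**Proof of Lemma 5.1.** The case $L=0$ follows from $\xi^0G=0$. Given instants for $L$, consider $0,\ h+s_0,\dots,h+s_L$. The inequality at the first instant holds because $\xi^0G=0$. The others read
$$e^{\sigma(s_L-s_i)}|\xi^0e^{-Rh}e^{-Rs_i}G|<\varepsilon,$$
and hold when $e^{-Rh}$ is close enough to $I$. By simultaneous Diophantine approximation of the frequencies of $R$, there are arbitrarily large such $h$. □

**Proof of Theorem 3.2.** Lemmas 4.2 and 4.4 show that (i) implies (iii) and the final assertions. Clearly (iii) implies (ii).

Suppose now that the plant is degenerate and that a law with look-ahead $p$ is $K$-competitive. We derive a contradiction. Constants may depend on $p$, but not on the parameters $M,\varepsilon,\Lambda,P$ below.

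*Step 1: two families of schedules.* Let $N=\dim E_+$. Choose $\bar h\ge\tau$ such that distinct eigenvalues $\mu$ of $F$ give distinct $e^{\mu\bar h}$. By controllability [13], the columns of $\Pi_+\Gamma(i\bar h)$, $0\le i\le N$, span $E_+$. The first $N+1$ jumps can then cancel $\Pi_+z$, so
$$J^\star(x,\mathcal T)\le C|x|\quad\text{whenever }h_0=\dots=h_{N-1}=\bar h.\tag{9}$$

Let $M>1$ be large and $\varepsilon>0$ small. Take $s_0,\dots,s_L$ from Lemma 5.1 with $L=N+p+1$, and take $\Lambda\ge\tau$ with $e^{-\sigma\Lambda}\le\varepsilon$. Let $Q$ be the list of the last $p$ gaps of $s_0,\dots,s_L$. For $P\in[\tau,\infty)^{N+1}$, consider the two schedules with interexecution times
$$(P,\ Q,\ \bar h,\bar h,\dots)\qquad\text{and}\qquad(P,\ Q,\ \Lambda,\bar h,\bar h,\dots).$$
Denote their optimal costs by $\phi_P(x)$ and $\psi_P(x)$. Denote the optimal costs with $P$ deleted by $\phi(x)$ and $\psi(x)$.

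All four functions are norms on $\mathbb R^n$. They are subadditive and homogeneous by linearity, finite by (9) applied to the periodic tail, and at least $c|x|$ by (6).

The value $\phi_P(x)$ is the minimum, over $u_0,\dots,u_N$, of the $q$-norm of two numbers: the cost on $[0,t_{N+1})$, and $\phi(e^{\alpha t_{N+1}}x(t_{N+1}))$. This objective is jointly continuous in $P$, $x$ and the inputs, and it is coercive in the inputs by (6). The same holds for $\psi_P$. Hence
$$\rho(P):=\max_{x\ne0}\psi_P(x)/\phi_P(x)$$
is continuous.

*Step 2: the range of $\rho$.* For $P=(\bar h,\dots,\bar h)$, (9) gives $\rho(P)\le C_0$ for a constant $C_0\ge1$.

Next let $P$ consist of the first $N+1$ gaps of $s_0,\dots,s_L$, so that $t_i=s_i$ for $i\le L$. Put $\xi=\xi^0e^{-Rs_L}$. Then $c\le|\xi|\le C$, and Lemma 5.1 says that
$$|\xi e^{F(t_L-t_i)}G|<\varepsilon\qquad(i\le L).$$
In particular $|\xi G|<\varepsilon$, and also $\xi\Pi_s=0$. For small $\varepsilon$ there is therefore a unit vector $v$ in the slow subspace with $|\xi(v,0)|\ge c$. Take $x_0=e^{-(A+\alpha I)t_L}v$.

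With zero input, $|z(t)|\le Ce^{-\gamma(t_L-t)}$ up to $t_L$. Together with (9), this gives $\phi_P(x_0)\le C$.

On the second schedule, any trajectory from $x_0$ with cost $J$ satisfies, by (5),
$$\xi(v,0)=\xi z(t_L)-\sum_{i\le L}\xi e^{F(t_L-t_i)}Ga_i.$$
By (6), the sum is at most $C\varepsilon J$ in modulus. Also
$$|\xi z(t_L)|=|\xi e^{-F\Lambda}z((t_L+\Lambda)^-)|\le C\varepsilon J.$$
Hence $\psi_P(x_0)\ge c/\varepsilon$, and $\rho(P)\ge c/\varepsilon$.

The set of lists $P$ is convex, so $\rho$ takes every value in $[C_0,c/\varepsilon]$. We choose $\varepsilon$ so that this interval contains $C_0M^{3n+1}$.

*Step 3: choosing $P$.* The norms $\phi$ and $\psi$ do not depend on $P$. Approximate each by a Euclidean norm, using John's theorem, and diagonalise the two simultaneously. This gives coordinates $y_1,\dots,y_n$ and numbers $\omega_j>0$ such that, up to factors depending only on $n$,
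$$\phi(y)\text{ equals }\Big(\sum y_j^2\Big)^{1/2},\qquad\psi(y)\text{ equals }\Big(\sum\omega_j^2y_j^2\Big)^{1/2}.$$
Among the $n+1$ values $Z=C_0M^{3i+1}$, $0\le i\le n$, there is one for which no $\omega_j$ lies in $[Z/M,ZM]$. Fix this $Z$. By Step 2, choose $P$ with $\rho(P)=Z$, and then $x_0$ with $\phi_P(x_0)=1$ and $\psi_P(x_0)=Z$.

*Step 4: the contradiction.* The two schedules agree up to $t_L$, so the law produces the same inputs $u_0,\dots,u_N$ on both. Let $y=e^{\alpha t_{N+1}}x(t_{N+1})$. Competitiveness on the first schedule shows that the cost on $[0,t_{N+1})$ is at most $K$ and that $\phi(y)\le K$. On the second it shows that $\psi(y)\le KZ$.

Split $y=y'+y''$, where $y'$ contains the coordinates with $\omega_j<Z/M$ and $y''$ those with $\omega_j>ZM$. Then
$$\psi(y')\le CKZ/M,\qquad\phi(y'')\le CK/M.$$
Split $y''=y_{\rm f}+y_{\rm sl}$ into its fast and slow parts. Both have Euclidean norm at most $CK/M$. The zero input shows that $\phi(y_{\rm f})$ and $\psi(y_{\rm f})$ are at most $C|y_{\rm f}|$. Consequently,
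$$\psi(y-y_{\rm sl})\le CKZ/M,\qquad\phi(y_{\rm sl})\le CK/M.$$

Let $\bar x=e^{-(A+\alpha I)t_{N+1}}y_{\rm sl}$. The zero-input motion from $\bar x$ costs at most $C|y_{\rm sl}|$ on $[0,t_{N+1})$, whatever $P$ is. Thus $\phi_P(\bar x)\le CK/M$. Since $\rho(P)=Z$,
$$\psi_P(\bar x)\le CKZ/M.$$
Subtracting this motion from the trajectory of the law gives a trajectory from $x_0-\bar x$ with weighted state $y-y_{\rm sl}$ at $t_{N+1}$. Therefore
$$\psi_P(x_0-\bar x)\le K+CKZ/M.$$
Adding the last two bounds gives $Z=\psi_P(x_0)\le K+CKZ/M$. Since $Z\ge M$, this implies $1\le(1+C)K/M$, which is false for large $M$. □

**Proof of Theorem 3.3.** Part (a) follows from Lemmas 4.2 and 4.4 with $p=r=\nu$.

For (b), controllability with $m=1$ gives $\dim E_+=\nu+1$. By (PS), the vectors $\Pi_+\Gamma(t)$ at any $\nu+1$ distinct real times are independent.

Suppose a law with look-ahead $\nu-1$ is $K$-competitive, and fix $x_0$. Consider schedules with
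$$t_i=i\tau\ \ (i<\nu),\qquad t_\nu\in\{\nu\tau,(\nu+1)\tau\},\qquad h_\nu=\Lambda.$$
The first $\nu+1$ jumps can cancel $\Pi_+z$, so $J^\star$ stays bounded as $\Lambda\to\infty$. So do the cost and the jumps of the law. Its first jump $a_0$ is the same on all these schedules.

Applying (6) at the end of the long interval gives $\Pi_uz(t_\nu)\to0$. If $\alpha=0$, applying it throughout that interval gives $J\ge c\Lambda^{1/q}|\Pi_cz(t_\nu)|$, so $\Pi_cz(t_\nu)\to0$ as well. Along a subsequence, the limiting jumps thus satisfy
$$\Pi_+\Big((x_0,0)+\sum_{i\le\nu}\Gamma(t_i)a_i\Big)=0$$
for both choices of $t_\nu$.

Subtracting the two identities removes $x_0$ and $a_0$, and leaves a linear relation at $\nu+1$ distinct times. Hence $a_\nu=0$. So $\Pi_+(x_0,0)$ lies in the span of $\Pi_+\Gamma(t_i)$, $i<\nu$, for every $x_0$. This span also contains $\Pi_+G$, and therefore equals $E_+$. But its dimension is $\nu$, a contradiction. □

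**Proof of Theorem 5.2.** Let $N$ now be the rank of $\Pi_u$. If $N=0$, every schedule is $(0,1)$-regular and Lemma 4.4 applies. Otherwise, consider a block of $2N$ consecutive random instants $s_1<s_1'<\dots<s_N<s_N'$. Let $\bar s_i$ be the nominal value of $s_i$, and define
$$\mathcal L_i\xi=e^{\gamma s_i}\xi\big(\Gamma(s_i)-\Gamma(s_i')\big).$$
This depends only on $\xi\Pi_u$, so we work on the $N$-dimensional space $Y_0=\Xi\Pi_u$. We have $|\mathcal L_i\xi|\le C\|\xi\|_{\bar s_i}$.

For $0\ne\xi\in Y_0$, the analytic function $\xi\Gamma$ is nonconstant, by controllability. By compactness, the measure of $\{s\in[0,\eta]:|\xi\Gamma(s)-b|\le\delta\}$ tends to zero with $\delta$, uniformly over unit $\xi\in Y_0$ and all rows $b$. Translating time and conditioning on $s_i'$, we obtain $\delta>0$, independent of the nominal schedule, such that for each fixed $\xi$,
$$\mathbb P\big(\|\mathcal L_i\xi\|_\infty<\delta\|\xi\|_{\bar s_i}\big)\le\frac1{2N}.$$

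Reveal the pairs in order. Before step $i$, choose $\xi_i\in Y_{i-1}$ with $\|\xi_i\|_{\bar s_i}=1$. Except with probability at most $1/(2N)$, some scalar component $l_i$ of $\mathcal L_i$ has $|l_i\xi_i|\ge\delta$. Then put $Y_i=Y_{i-1}\cap\ker l_i$.

With probability at least $1/2$ all steps succeed. In that case the $\xi_j$ form a basis, and the matrix $[l_i\xi_j]$ is lower triangular with diagonal entries of modulus at least $\delta$. Its entries are bounded by $C$, since $\|\xi_j\|_{\bar s_i}\le1$ for $j\le i$. Its inverse is therefore bounded. Expanding $\xi$ in this basis gives
$$\|\xi\|_{\bar s_N}\le C\max_i|\mathcal L_i\xi|\le C\max_{t_k\text{ in the block}}e^{\gamma t_k}|\xi\Gamma(t_k)|\qquad(\xi\in\Xi).$$

One successful block among $t_1,\dots,t_r$ thus makes the schedule $(r,\kappa)$-regular for a fixed $\kappa$. Disjoint blocks are independent. For $r=\lfloor p/2\rfloor$, regularity therefore holds with probability at least $1-2^{-\lfloor r/(2N)\rfloor}$. Lemma 4.4 completes the proof. □

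**Proof of Theorem 6.1.** (a) Consider any causal law with finite expected cost. For $t\in[t_j,t_{j+1})$, let $e(t)=\int_{t_j}^te^{A(t-s)}D(s)\,dW$. Put $d_0=x_0$ and $d_k=e(t_k^-)$ for $k\ge1$. Let $\mathbb E_k$ be conditional expectation given the noise up to $t_k$, with $\mathbb E_{-1}=0$.

For $t\ge t_k$, the process $z^{[k]}=(\mathbb E_k-\mathbb E_{k-1})z$ is a disturbance-free trajectory that starts from $d_k$ at $t_k$. The decomposition $z(t)=(e(t),0)+\sum_{t_k\le t}z^{[k]}(t)$ is orthogonal, so
$$\mathbb EJ^2=\mathbb E\int_0^\infty\ell(e,0)^2\,dt+\sum_k\mathbb E\int_{t_k}^\infty\ell(z^{[k]})^2\,dt.$$
The first term does not depend on the law. The $k$-th integral is at least $J^\star(d_k,\mathcal T_k)^2$, where $\mathcal T_k$ is the schedule restarted at $t_k$.

For a quadratic cost, (3) is strictly convex by (6), so the law (4) is linear in the state. Under this law, $z^{[k]}$ is therefore its own disturbance-free response to $d_k$. Theorem 3.2 now applies term by term.

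(b) Take $r$ from Lemma 4.2, let $p>2r$, and assume $g^\star=g^\star(\mathcal T)<\infty$. Set $t_k=0$ for $k<0$. For $k>r-p$, let $w_k$ be the restriction of $w$ to $[t_k,t_{k+p-r})$. Then $w=(p-r)^{-1}\sum_kw_k$.

Consider the problem on $[t_k,t_{k+p})$ with zero initial state and disturbances supported in $[t_k,t_{k+p-r})$. It is determined by instants known at $t_k$. Its optimal gain is positive and at most $g^\star$, because any law of finite gain keeps the state and input at zero until a disturbance occurs. Choose a law for this problem that is optimal within a factor $1+1/p$. Its gain is at most $g:=(1+1/p)g^\star$. Let $z_k$ be its response to $w_k$.

From $t_{k+p-r}$ on, $z_k$ is free of disturbances and can be computed in advance. Apply Lemma 4.3 from that instant to cut it off at $t_{k+p}$. Using (6), we obtain a causal response $\hat z_k$ with
$$\ell(\hat z_k(t))\le\mathbf 1_{[t_k,t_{k+p})}(t)\,\ell(z_k(t))+Cg\,e^{-\gamma|t-t_{k+p}|}\|w_k\|_{L^q}.$$

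The controller applies the input of $(p-r)^{-1}\sum_k\hat z_k$. This is implementable with look-ahead $p$, since consecutive state samples reveal the net effect of $w$ over each hold interval.

The sequence $(\|w_k\|_{L^q})_k$ has $q$-norm at most $(p-r)^{1/q}\|w\|_{L^q}$. At most $p$ of the indicator functions are nonzero at any time, and the centres of the exponential terms are at least $\tau$ apart. Hölder's inequality therefore gives
$$J\le\frac{(p^{1-1/q}+C)(p-r)^{1/q}}{p-r}\,g\,\|w\|_{L^q}\le(1+Cp^{1/q-1})\,g^\star\|w\|_{L^q}.\qquad\square$$

## References

[1] M. C. F. Donkers, P. Tabuada, and W. P. M. H. Heemels, "On the minimum attention and the anytime attention control problems for linear systems: A linear programming approach," arXiv:1108.2783, 2011.

[2] A. Anta and P. Tabuada, "On the minimum attention and anytime attention problems for nonlinear systems," in *Proc. Conf. Decision & Control*, 2010, pp. 3234–3239.

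[3] H. Haimovich and E. N. Osella, "On controller-driven varying-sampling-rate stabilization via Lie-algebraic solvability," *Nonlinear Analysis: Hybrid Systems*, vol. 7, 2013.

[4] U. Sevim and L. Goren-Sumer, "Singular value assignment for nonuniformly sampled systems: Stabilization and control," arXiv:1706.00967, 2017.

[5] R. Essick, J.-W. Lee, and G. E. Dullerud, "Control of linear switched systems with receding horizon modal information," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[6] R. M. Jungers, A. D'Innocenzo, and M. D. Di Benedetto, "Modeling, analysis and design of linear systems with switching delays," arXiv:1401.1673, 2014.

[7] S. S. Keerthi and E. G. Gilbert, "Optimal infinite-horizon feedback laws for a general class of constrained discrete-time systems: Stability and moving-horizon approximations," *J. Optim. Theory Appl.*, vol. 57, 1988.

[8] Y. Lin, Y. Hu, G. Shi, H. Sun, G. Qu, and A. Wierman, "Perturbation-based regret analysis of predictive control in linear time varying systems," in *Advances in Neural Information Processing Systems*, 2021.

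[9] Y. Mo and B. Sinopoli, "Kalman filtering with intermittent observations: Tail distribution and critical value," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[10] S. Y. Park and A. Sahai, "Intermittent Kalman filtering: Eigenvalue cycles and nonuniform sampling," in *Proc. American Control Conf.*, 2011.

[11] M. Lin, Z. Liu, A. Wierman, and L. L. H. Andrew, "Online algorithms for geographical load balancing," in *Proc. Int. Green Computing Conf.*, 2012.

[12] G. Pólya and G. Szegő, *Problems and Theorems in Analysis I*. Springer-Verlag, 1972.

[13] R. E. Kalman, Y. C. Ho, and K. S. Narendra, "Controllability of linear dynamical systems," *Contributions to Differential Equations*, vol. 1, 1963.
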